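# On the Cost of Information Projection for Low Rank Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Information projection builds a structured prior by restricting a base density to the heaviest member of a family of convex subsets of the constraint set. We study this construction for $m\times n$ matrices of fixed rank $k$, where the subsets are indexed by column spaces. For a centered Gaussian base with condition number at most $\kappa$, every column space has error at most $\log\kappa$, measured in normalized log mass. We ask how much time it takes to do better. For fixed $0<\alpha<1$, a randomized algorithm achieves error $\alpha\log\kappa$ in time $m^{O(\kappa^{1-\alpha}\log\kappa)}$ times a polynomial. For constant $\kappa$, it achieves any fixed error in polynomial time. The exponent $1-\alpha$ is optimal unless 3SAT with $s$ clauses can be solved in randomized time $2^{s^{1-\epsilon}}$ for some $\epsilon>0$. If $\kappa$ may grow as a power of $m$, then error $\alpha\log\kappa$ and every constant factor approximation of the objective are NP-hard, even at rank one. For log-concave bases of constant condition number, error $\alpha\log\kappa$ requires $e^{\Omega(m)}$ value and gradient queries.

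## 1 Introduction

Sparsity and low rank are the two most common ways to limit the degrees of freedom of a model. Koyejo, Khanna, Ghosh and Poldrack [1] proposed one Bayesian treatment for constraints of this kind: restrict a base density to the constraint set and, if that is intractable, to a well chosen convex subset. For sparse vectors the subsets are coordinate subspaces. They select one greedily and state a $(1-1/e)$ guarantee. They leave low rank structure and richer base densities as future work.

We show how far the method extends in these two directions. With sparsity, a fixed level $k$ presents no difficulty, since all supports can be listed. With low rank, even $k=1$ requires a search over a sphere. It turns out that the cost of this search is governed by the condition number of the base density.

For every fixed rank $k$ and fixed $0<\alpha<1$, we prove the following about centered Gaussian bases:

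- There is a randomized polynomial time approximation scheme when $\kappa$ is constant. In general, error $\alpha\log\kappa$ is achievable in time $m^{O(\kappa^{1-\alpha}\log\kappa)}$ times a polynomial (Section 2).
- When $\kappa$ may be an arbitrarily small power of $m$, error $\alpha\log\kappa$ is NP-hard. So is every constant factor approximation, even on instances where the objective is monotone (Section 3.1).
- If 3SAT needs nearly exponential randomized time (Assumption 2), the exponent is optimal. For $\kappa\le(\log m)^C$, the time needed is $\exp\big((\log m)^{\beta}\big)$ with critical exponent exactly $\beta=1+(1-\alpha)C$ (Section 3.1).

We then leave the Gaussian family:

- For log-concave bases of constant condition number, accessed through values and gradients, $e^{\Omega(m)}$ queries are needed. This bound uses no complexity assumption (Section 4).

We know of no earlier guarantee or lower bound for this low rank problem. The extension of [1] in [2] treats matroid constraints on supports. The low rank guarantees of [3] and the sparse regression barrier of [4] concern the best point in a subspace, whereas our objective is an integral over it. Peregudin [5] obtains sharp thresholds for maximizing means of compressed determinants. Information projection leads to minimizing them. Proofs are collected in the supplement.

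### 1.1 Preliminaries

We identify $\mathbb R^{m\times n}$ with $\mathbb R^m\otimes\mathbb R^n$. Logarithms are natural, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the operator or Euclidean norm. A *state* is a positive semidefinite matrix of trace one.

Throughout, $m\ge2$, the rank $k\le m$ is a constant, and $D=kn$. Implied constants may depend on $k$ and on other fixed parameters. We write "poly" for a polynomial in the input length. A randomized algorithm must succeed with probability at least $2/3$.

Sections 2 and 3 use the following base densities.

**Condition 1.** *The base density is $p=\mathcal N(0,\Lambda^{-1})$ on $\mathbb R^{m\times n}$, where $I\preceq\Lambda\preceq\kappa I$. Both $\Lambda$ and $\kappa$ are rational and are given as input.*

Any nondegenerate centered Gaussian has such spectral bounds after rescaling. Only Corollary 7 uses the next assumption.

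**Assumption 2.** *For every $\epsilon>0$, no randomized algorithm decides 3SAT on formulas with $s$ clauses in time $O(2^{s^{1-\epsilon}})$.*

The deterministic form of this assumption follows from the hypothesis that Brunner et al. [6] use in place of the Exponential Time Hypothesis. We do not assume the latter.

## 2 Priors for low rank structure

For a $k$ dimensional subspace $\mathsf U\subseteq\mathbb R^m$, let $\mathsf S_{\mathsf U}$ be the $D$ dimensional space of matrices whose columns lie in $\mathsf U$. These are convex subsets of the set of matrices of rank at most $k$. When $n\ge m$, no linear subspace of that set has larger dimension [7].

As in [1], we score a subset by the normalizing constant of the restricted density:

$$J(\mathsf U)=\log\int_{\mathsf S_{\mathsf U}}p,\qquad \tilde J(\mathsf U)=J(\mathsf U)-\log p(0).$$

The integral is with respect to Lebesgue measure on $\mathsf S_{\mathsf U}$. For $n=1$ and coordinate subspaces, these are the sparse objectives of [1]. Maximizing $J$ is the same as minimizing the *cost*

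$$g(\mathsf U)=\log 2\pi-\tfrac2D\tilde J(\mathsf U).$$

The *error* of $\mathsf U$ is $g(\mathsf U)-\min g$. A subspace with error $r$ carries $e^{-rD/2}$ times the optimal mass.

Let the columns of $V\in\mathbb R^{m\times k}$ be an orthonormal basis of $\mathsf U$. Under Condition 1, a Gaussian integral gives

$$g(\mathsf U)=\tfrac1D\log\det\Lambda_V,\qquad \Lambda_V=(V\otimes I_n)^\top\Lambda\,(V\otimes I_n).\tag{1}$$

Hence $0\le g\le\log\kappa$, and any choice of $\mathsf U$ has error at most $\log\kappa$.

We do not rely on the submodularity statement in [1, Theorem 8]. It needs an extra hypothesis: for a centered Gaussian vector with $\Lambda_{12}\ne0$, formula (1) gives $\tilde J(\{1,2\})>\tilde J(\{1\})+\tilde J(\{2\})$.

**Theorem 3.** *Fix $k$ and assume Condition 1. Given rational $F\ge1$ and $0<\epsilon\le1$, put $\kappa_F=1+(\kappa-1)/F$. A randomized algorithm finds a subspace with error at most $\log F+\epsilon$ in time*
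$$m^{O(\kappa_F\log(2\kappa_F)/\epsilon)}\cdot\mathrm{poly}.$$

Taking $F=1$ gives the approximation scheme for constant $\kappa$. Larger $F$ trades accuracy for time.

**Corollary 4.** *Fix $k$ and $0<\alpha<1$. Under Condition 1 with $\kappa\ge2$, a randomized algorithm achieves error $\alpha\log\kappa$ in time $m^{O(\kappa^{1-\alpha}\log\kappa)}\cdot\mathrm{poly}$.*

If the base has mean $\mu$, then $2\tilde J(\mathsf U)$ gains the term $b^\top\Lambda_V^{-1}b$, where $b=(V\otimes I)^\top\Lambda\mu$. This term lies in $[0,\mu^\top\Lambda\mu]$, so both results hold with additional error $\mu^\top\Lambda\mu/D$. We make no stronger claim for large means. In that limit the problem includes weighted low rank approximation, which is NP-hard at rank one [8].

### 2.1 Approximate inference via sign enumeration

The algorithm learns the matrix $\Lambda_{V_*}$ of an optimal basis $V_*$ without learning $V_*$. It maintains a state $\sigma$ on $\mathbb R^{mk}$ that predicts $\Lambda_{V_*}$. While the prediction is poor, a random linear measurement detects the discrepancy, and its sign is enough to make progress. After $O(\kappa\log(2\kappa)\log m/\epsilon)$ correct signs, a good prediction has been reached with constant probability. We try all sign sequences, and turn each prediction into a subspace by solving a quadratic program.

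The updates are matrix exponentiated gradient steps [9], as used for learning quantum states [10]. Enumerating short descriptions of an optimizer is also the strategy of Brandão and Harrow [11] for operator norms. The step specific to our problem is to whiten each measurement by the current prediction. This makes the variance linear in $\kappa$ instead of quadratic, which is what allows a matching lower bound.

## 3 Lower bounds for Gaussian base densities

Our Gaussian lower bounds all come from one reduction. In the instances it produces, the columns of the random matrix are independent, so $\Lambda$ has one $m\times m$ block per column.

**Theorem 5.** *Fix $k$ and $0<\eta<1$. There is a constant $\kappa_0$ with the following property. From a 3CNF formula with $s$ clauses one can compute, in polynomial time, an integer $N$ with $s\le N\le s^{1+o(1)}$. Let $q\ge1$, $1\le w\le N$ and $\kappa\ge\kappa_0$ be integers with*
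$$\Big(\frac{eN}{wq^2}\Big)^w\le\frac1\kappa,\tag{2}$$
*and put $m=k\sum_{i\le w}\binom Ni$. In time polynomial in $m$, $s$, $\log q$ and $\log\kappa$, one can construct an instance of Condition 1 with independent columns and $n\ge m$ such that:*

1. *if the formula is satisfiable, then $\min g\le\eta\log\kappa$;*
2. *otherwise, $\min g\ge(1-\eta)\log\kappa-2\log q$.*

We begin with an inapproximable system of real linear equations, obtained in the manner of Arora et al. [12]. We store an assignment to its $N$ variables in a vector that is nearly an eigenvector of $N$ non-normal operators, with eigenvalues $0$ or $1/q$. Because these eigenvalues are small, the vector needs only about $\binom{N}{w}$ coordinates, where $w\approx N/q^2$. A violated equation still has squared residual of order $q^{-2}$, which a precision of size $\kappa$ magnifies to $\kappa/q^2$.

The encoding is a truncated analogue of the coherent states used in quantum fingerprinting [13]. Storing an assignment in amplitudes also underlies the lower bounds of [14].

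### 3.1 Hardness and running time

A constant $w$ gives NP-hardness.

**Corollary 6.** *Fix $k\ge1$ and constants $\alpha,\gamma,\rho\in(0,1)$. The following tasks are NP-hard for centered Gaussians with independent columns and condition number at most $\kappa\le m^\gamma$:*

1. *finding a subspace with error at most $\alpha\log\kappa$;*
2. *finding a subspace with $\tilde J(\mathsf U)\ge\rho\max\tilde J$, even if the precision matrix is at most $6I$, so that $\tilde J$ is nonnegative and increasing under inclusion.*

Thus, unless P = NP, no polynomial time rule has a low rank analogue of the $(1-1/e)$ guarantee, even when it selects a single direction. Letting $w$ grow shows that Corollary 4 has the right exponent.

**Corollary 7.** *Fix $k$, $0<\alpha<1$ and $C>0$. Consider achieving error $\alpha\log\kappa$ on instances of Condition 1 with $2\le\kappa\le(\log m)^C$. Randomized time $\exp(O((\log m)^\beta))\cdot\mathrm{poly}$ suffices if $\beta>1+(1-\alpha)C$. Under Assumption 2, it does not suffice if $\beta<1+(1-\alpha)C$.*

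In particular, Assumption 2 rules out running time $m^{O(\kappa^a)}\cdot\mathrm{poly}$ for every $a<1-\alpha$. It also rules out polynomial time as soon as $\kappa$ may be any positive power of $\log m$.

## 4 Log-concave base densities

Call a density $p\propto e^{-f}$ *$\kappa$-conditioned* if $f$ is even and differentiable, $f(0)=0$, and both $f-\frac12\|\cdot\|_F^2$ and $\frac\kappa2\|\cdot\|_F^2-f$ are convex. This class contains the densities of Condition 1, and again $0\le g\le\log\kappa$. The approximation scheme does not extend to it.

**Theorem 8.** *Fix $k$, $\kappa>1$ and $0<\alpha<1$. There is $c>0$ such that the following holds for all large $m$ and all $n\ge m$. Any randomized algorithm that accesses $p$ only through $f$ and $\nabla f$, and achieves error $\alpha\log\kappa$ for every $\kappa$-conditioned density, makes at least $e^{cm}$ queries in the worst case.*

The proof hides a random subspace, as in oracle lower bounds for set functions [15]. We hide it inside a convex body and use the squared distance to that body, which preserves both curvature bounds.

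## 5 Conclusion

For centered Gaussian bases and fixed rank, reducing the trivial error $\log\kappa$ to $\alpha\log\kappa$ is possible in time $m^{\kappa^{1-\alpha+o(1)}}\cdot\mathrm{poly}$. Under Assumption 2, the exponent $1-\alpha$ cannot be improved. Without a bound on conditioning, the problem is NP-hard to approximate within any constant factor. Without Gaussianity, it needs exponentially many queries.

Our Gaussian lower bounds use a growing $\kappa$, so they do not rule out a running time $\phi(\kappa,\epsilon)\cdot\mathrm{poly}$ for some function $\phi$. The optimal dependence on a growing rank also remains open.

## References

[1] O. Koyejo, R. Khanna, J. Ghosh and R. A. Poldrack. On prior distributions and approximate inference for structured variables. NIPS, 2014.

[2] R. Khanna, J. Ghosh, R. Poldrack and O. Koyejo. Information projection and approximate inference for structured sparse variables. arXiv:1607.03204.

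[3] R. Khanna, E. Elenberg, A. Dimakis, J. Ghosh and S. Negahban. On approximation guarantees for greedy low rank optimization. ICML, 2017.

[4] H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[5] A. Peregudin. Sharp approximation thresholds for power means of common-subspace volumes. arXiv:2610.39148.

[6] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.

[7] H. Flanders. On spaces of linear transformations with bounded rank. J. London Math. Soc., 1962.

[8] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., 2011.

[9] K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.

[10] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. Online learning of quantum states. NeurIPS, 2018.

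[11] F. Brandão and A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.

[12] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. J. Comput. Syst. Sci., 1997.

[13] J. M. Arrazola and N. Lütkenhaus. Quantum fingerprinting with coherent states and a constant mean number of photons. Phys. Rev. A, 2014.

[14] A. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. J. ACM, 2013.

[15] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[17] D. Bienstock. A note on polynomial solvability of the CDT problem. SIAM J. Optim., 2016.

[18] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. J. ACM, 2010.

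---

# Supplement: On the Cost of Information Projection for Low Rank Variables

## Preliminaries

We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices. We also use Khintchine's inequality $\mathbb E|\sum_i\xi_ia_i|\ge\frac12\|a\|$ for independent uniform signs $\xi_i$, and the following results.

**Theorem** (Tropp [16], from Lieb's concavity theorem). *For fixed symmetric matrices $H,A_i$ and independent uniform signs $\xi_i$,*
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_i\xi_iA_i\Big)\le\operatorname{tr}\exp\Big(H+\tfrac12\sum_iA_i^2\Big).$$

**Theorem** (Bienstock [17]). *Consider a feasible rational quadratic program with a fixed number of quadratic inequality constraints, at least one of them strictly convex. In time polynomial in the input length and $\log(1/\delta)$, one can find a point that violates each constraint by at most $\delta$ and has value at most the minimum plus $\delta$.*

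A *label cover* instance is a bipartite graph with a label alphabet for each side and a map $\pi_{uv}$ from left labels to right labels on each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$.

**Theorem** (Moshkovitz and Raz [18]). *For every fixed $\zeta>0$ there is a constant $R$ and a polynomial time reduction from 3SAT with $s$ clauses to label cover instances of size $s^{1+o(1)}$, with alphabets of size at most $R$. For satisfiable formulas, some labeling satisfies every edge. For unsatisfiable formulas, no labeling satisfies more than a $\zeta$ fraction of the edges.*

**Theorem** (Lévy). *There is an absolute constant $c>0$ such that, if $\phi$ is $1$-Lipschitz and $u$ is uniform on the unit sphere of $\mathbb R^m$, then $\Pr[\phi(u)>\mathbb E\phi+t]\le2e^{-cmt^2}$ for $t>0$.*

## Priors for low rank structure

Put $K=\Lambda-I$. For $x\in\mathbb R^{mk}$, write $[x]$ for the corresponding $m\times k$ matrix. Define a linear map on symmetric matrices by

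$$\Psi(xx^\top)=k\,([x]\otimes I_n)^\top K\,([x]\otimes I_n),$$

and let $\Phi(\sigma)=I_D+\Psi(\sigma)$. Every state satisfies $I\preceq\Phi(\sigma)\preceq k\kappa I$.

Let $V_*$ be an optimal basis. Define the unit vector $x_*$ by $[x_*]=V_*/\sqrt k$, and put $\sigma_*=x_*x_*^\top$. Then $\Phi(\sigma_*)=\Lambda_{V_*}$.

Fix an orthonormal basis $\{E_i\}$ of the symmetric $D\times D$ matrices. Given a state $\sigma$, put $Y=\Phi(\sigma)^{-1}$. Define symmetric $mk\times mk$ matrices $A_i$ by

$$\langle A_i,M\rangle=D^{-1/2}\big\langle E_i,\;Y^{1/2}\Psi(M)Y^{1/2}\big\rangle\quad\text{for all symmetric }M.\tag{3}$$

**Lemma A.** *The matrix $W=\sum_iA_i^2$ satisfies $\langle W,\sigma\rangle\le k^2\kappa$ and $\|W\|\le k^2\kappa^2$.*

*Proof.* Let $B_x=K^{1/2}([x]\otimes I)Y^{1/2}$. Polarizing (3) gives $x^\top A_iy=kD^{-1/2}\langle E_i,B_x^\top B_y\rangle$.

Let $y$ range over the standard basis of $\mathbb R^{mk}$. Since $Y\preceq I$ and $\sum_y[y][y]^\top=kI$, we have $\sum_yB_yB_y^\top\preceq kK\preceq k\kappa I$. By Bessel's inequality,

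$$x^\top Wx=\sum_{i,y}(x^\top A_iy)^2\le\frac{k^2}{D}\sum_y\|B_x^\top B_y\|_F^2\le\frac{k^3\kappa}{D}\|B_x\|_F^2=\frac{k^2\kappa}{D}\operatorname{tr}\big(Y\Psi(xx^\top)\big).$$

Average this over an eigendecomposition of $\sigma$ and use $\operatorname{tr}(Y\Psi(\sigma))\le D$. This gives the first bound. For the second, note that a unit vector $x$ has $\operatorname{tr}(Y\Psi(xx^\top))\le\operatorname{tr}\Psi(xx^\top)\le\kappa D$. ∎

Set

$$L=1+\log(k\kappa),\qquad \Delta=\sqrt{\frac{\epsilon}{2L}},\qquad h=\frac{\Delta}{8k^2\kappa},\qquad c_0=\frac{\Delta^2}{32k^2\kappa},\qquad T=\Big\lceil\frac{6\log(mk)}{c_0}\Big\rceil.$$

**Algorithm 1** (sign enumeration).

1. Draw independent uniform sign vectors $\xi^1,\dots,\xi^T$. Start a binary tree with $\sigma=I/(mk)$ at the root.
2. At a node with state $\sigma$, compute $Y=\Phi(\sigma)^{-1}$. Record a matrix $V$ with $V^\top V=I$ that minimizes $\operatorname{tr}(Y\Lambda_V)$ to within $D\epsilon/4$.
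3. If the node has depth $t<T$, form $Z=\sum_i\xi_i^{t+1}A_i$. Create two children, with states proportional to $\exp(\log\sigma\pm hZ)$.
4. Return the recorded subspace of least cost.

Call $\sigma$ *good* if $G=Y^{1/2}\Lambda_{V_*}Y^{1/2}$ satisfies $\operatorname{tr}G-\log\det G-D\le D\epsilon/2$. Define the potential $P(\sigma)=-x_*^\top(\log\sigma)x_*$, which is nonnegative.

**Lemma B.** *If $\sigma$ is positive definite and not good, then the expectation over $Z$ of the smaller potential of its two children is at most $P(\sigma)-c_0$.*

*Proof.* The eigenvalues $\lambda$ of $G$ are at least $1/(k\kappa)$, and they satisfy $\lambda-1-\log\lambda\le L(\lambda-1)^2$. For $\lambda\ge1$ this is standard. For $\lambda=1-y<1$ it follows from $\sum_{j\ge2}y^j/j\le y^2(\frac12-\log\lambda)$.

As $\sigma$ is not good, $\|G-I\|_F\ge\Delta\sqrt D$. By (3), $\langle A_i,\sigma_*-\sigma\rangle=D^{-1/2}\langle E_i,G-I\rangle$. Khintchine's inequality therefore gives

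$$\mathbb E|\langle Z,\sigma_*-\sigma\rangle|\ge\Delta/2.$$

Let $\psi(M)=\log\operatorname{tr}\exp(\log\sigma+M)-\langle M,\sigma\rangle$. This function is convex, and its value and gradient vanish at $0$, so $\psi\ge0$. The child with sign $b$ has potential

$$P(\sigma)-bh\langle Z,\sigma_*-\sigma\rangle+\psi(bhZ).$$

Choose $b$ to be the sign of $\langle Z,\sigma_*-\sigma\rangle$, and bound $\psi(bhZ)\le\psi(hZ)+\psi(-hZ)$.

By Lemma A, $h^2\|W\|\le1$, so $e^{h^2W/2}\preceq I+h^2W$. Also $\mathbb EZ=0$. Jensen's inequality, Tropp's bound and Golden–Thompson now give

$$\mathbb E\,\psi(\pm hZ)\le\log\operatorname{tr}\big(\sigma e^{h^2W/2}\big)\le h^2\langle W,\sigma\rangle\le h^2k^2\kappa.$$

The expected decrease in potential is thus at least $h\Delta/2-2h^2k^2\kappa=c_0$. ∎

*Proof of Theorem 3.* First take $F=1$.

*A good state is reached.* Follow the path that always moves to the child of smaller potential, and let $\tau$ be the depth of its first good state. The state at depth $t$ on this path is independent of $\xi^{t+1}$. The initial potential is $\log(mk)$, so Lemma B gives $c_0\,\mathbb E\min(\tau,T)\le\log(mk)$. Hence the tree contains a good state with probability at least $5/6$.

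*A good state suffices.* Every positive definite $D\times D$ matrix $M$ satisfies $\log\det M\le\operatorname{tr}(YM)-\log\det Y-D$. For the matrix $V$ recorded at a good state, this gives

$$\log\det\Lambda_V\le\operatorname{tr}(Y\Lambda_{V_*})-\log\det Y-D+\tfrac{D\epsilon}4\le\log\det\Lambda_{V_*}+\tfrac{3D\epsilon}4.$$

Comparing the recorded costs to accuracy $\epsilon/8$ yields error at most $\epsilon$.

*Running time.* Step 2 is a quadratic program in $V$. It has $k(k+1)$ inequality constraints expressing $V^\top V=I$, to which we add the strictly convex constraint $\|V\|_F^2\le k$. Bienstock's algorithm with small enough $\delta$, followed by orthonormalization, solves it in polynomial time. For $k=1$ it is an eigenvector computation. The tree has fewer than $2^{T+1}=m^{O(\kappa\log(2\kappa)/\epsilon)}$ nodes.

*Finite precision.* Store each state as $e^H/\operatorname{tr}e^H$ with $H$ rational, and round each increment $\pm hZ$ to within $c_0/4$ in operator norm. This changes the next potential by at most $c_0/2$, so the success probability is still at least $2/3$. Since $I\preceq\Phi(\sigma)\preceq k\kappa I$, the matrices $Y$ and $Z$ can be computed to the required accuracy in time polynomial in the input length and $T$.

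*General $F$.* Let $\Lambda'=(\Lambda+(F-1)I)/F$. Then $I\preceq\Lambda'\preceq\kappa_FI$ and $\Lambda/F\preceq\Lambda'\preceq\Lambda$. By (1), the cost $g'$ for $\Lambda'$ satisfies $g-\log F\le g'\le g$. So error $\epsilon$ for $\Lambda'$ implies error $\log F+\epsilon$ for $\Lambda$. ∎

*Proof of Corollary 4.* Take a rational constant $0<\epsilon\le\alpha\log2$ and $F=\lfloor\kappa^\alpha e^{-\epsilon}\rfloor\ge1$. Then $\log F+\epsilon\le\alpha\log\kappa$ and $\kappa_F=O(\kappa^{1-\alpha})$. ∎

## Lower bounds for Gaussian base densities

A *test of width $r$* is a list of at most $r$ equations $\sum_ic_ix_i=b$, each with integer coefficients and $|b|+\sum_i|c_i|\le r$. The *residual* of such an equation at $x$ is $|\sum_ic_ix_i-b|$.

**Lemma C.** *For every integer $\ell\ge2$ there are constants $r$ and $0<c<1$, and a polynomial time reduction from 3SAT with $s$ clauses to a list of tests of width $r$ in $N$ variables, where $s\le N\le s^{1+o(1)}$, such that:*

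1. *if the formula is satisfiable, some $x\in\{0,1\}^N$ satisfies all equations in at least a $1-2/\ell$ fraction of the tests;*
2. *otherwise, for every $x\in\mathbb R^N$, at least half of the tests contain an equation with residual at least $c$.*

*Proof.* Apply the Moshkovitz–Raz theorem with $\zeta=1/(8\ell^2)$, taking $R\ge2$. Introduce a variable $x_{v,a}$ for each vertex $v$ and label $a$. Add unused variables if necessary so that $N\ge s$.

There is one test for each edge $uv$ and each map from the disjoint union of the two alphabets to $\{1,\dots,\ell\}$. Labels sent to $1$ are *marked*, so in a uniform test each label is marked independently with probability $1/\ell$. The test contains the equations

$$\sum_ax_{u,a}=1,\qquad x_{v,b}=\sum_{a\in\pi_{uv}^{-1}(b)}x_{u,a}\quad\text{for every }b,\tag{4}$$

together with $x_{u,a}=0$ and $x_{v,b}=0$ for the marked labels $a$ and $b$. It has width $r=3R+1$.

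The indicator vector of a perfect labeling fails a test only if one of the two assigned labels is marked. This proves part 1.

For part 2, put $c=1/(4R^2)$. Call $a$ *heavy* at $v$ if $|x_{v,a}|\ge c$. Call an edge *consistent* if all its equations (4) have residual below $c$.

On a consistent edge, $\sum_bx_{v,b}\ge1-(R+1)c\ge13/16$. So some $b$ has $x_{v,b}\ge13/(16R)$. Then some $a\in\pi_{uv}^{-1}(b)$ has $x_{u,a}\ge(13/(16R)-c)/R\ge c$. The edge is therefore satisfied by a pair of heavy labels.

Give each vertex a uniformly random heavy label, or any label if it has none. A consistent edge with at most $\ell$ heavy labels at each end is satisfied with probability at least $\ell^{-2}$. Such edges therefore form at most a $\zeta\ell^2=1/8$ fraction of all edges.

Every other edge is either inconsistent or has a marked heavy label with probability at least $1-1/e$. Finally, $\frac78(1-1/e)>\frac12$. ∎

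*Proof of Theorem 5.* Put $\theta=\eta/3$. Choose a constant $t$ with $\Pr[\mathrm{Bin}(t,\frac12)\le k/\theta]\le\theta$, and apply Lemma C with $\ell=\lceil2t/\theta\rceil$. Write $\delta=1/q$.

*Construction.* Let $\mathcal H$ be the Euclidean space with coordinates indexed by the sets $\mathsf I\subseteq\{1,\dots,N\}$ of size at most $w$. Define operators $T_1,\dots,T_N$ on $\mathcal H$ by

$$(T_iu)_{\mathsf I}=\begin{cases}\delta\,u_{\mathsf I}& i\in\mathsf I,\\ u_{\mathsf I\cup\{i\}}& i\notin\mathsf I,\ |\mathsf I|<w,\\ 0&\text{otherwise.}\end{cases}$$

Each is a partial isometry plus $\delta$ times a projection, so $\|T_i\|\le2$. We take $\mathbb R^m=\mathcal H\otimes\mathbb R^k$, with $T_i$ acting on the first factor.

To an equation $e$ of the form $\sum_ic_ix_i=b$, associate $L_e=\sum_ic_iT_i-\delta bI$. To a test $\tau$, associate

$$Q_\tau=\frac1{4r^3}\sum_{e\in\tau}L_e^\top L_e.$$

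Since $\|L_e\|\le2r$, we have $0\preceq Q_\tau\preceq I$.

For each $t$-tuple of tests $j=(\tau_1,\dots,\tau_t)$, create $m$ independent centered Gaussian columns with precision

$$\Lambda^{(j)}=I+\frac{\kappa-1}{t}\sum_{i=1}^tQ_{\tau_i}.$$

Condition 1 holds, $n\ge m$, and the construction takes the stated time. By (1),

$$g(\mathsf U)=\mathbb E_j\Big[\tfrac1k\log\det\big(V^\top\Lambda^{(j)}V\big)\Big],\tag{5}$$

where $j$ is uniform.

*Satisfiable formulas.* Let $x$ be the Boolean vector of Lemma C. Define $u\in\mathcal H$ by $u_{\mathsf I}=\delta^{|\mathsf I|}\prod_{i\in\mathsf I}x_i$. The empty set contributes $1$, so $\|u\|\ge1$.

The vector $(T_i-\delta x_iI)u$ vanishes except at sets of size $w$ that omit $i$. At those sets it equals $-\delta x_iu_{\mathsf I}$. By (2),

$$\|(T_i-\delta x_iI)u\|^2\le\binom Nw\delta^{2w}\le\frac1\kappa.$$

If $x$ satisfies the equation $e$, then $L_e=\sum_ic_i(T_i-\delta x_iI)$, so $\|L_eu\|^2\le r^2/\kappa$.

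Take $\mathsf U=u\otimes\mathbb R^k$. Every test that $x$ passes has $V^\top Q_\tau V\preceq I/\kappa$. All but a $2t/\ell\le\theta$ fraction of the tuples consist of such tests, and these tuples have $V^\top\Lambda^{(j)}V\preceq2I$. By (5), $g(\mathsf U)\le\log2+\theta\log\kappa$. This is at most $\eta\log\kappa$ for large $\kappa$.

*Unsatisfiable formulas.* For any unit vector $u\in\mathbb R^m$, define $x_i=u^\top T_iu/\delta$. Then

$$\|L_eu\|\ge|u^\top L_eu|=\delta\Big|\sum_ic_ix_i-b\Big|.$$

Lemma C now shows that, for every unit vector $u$, at least half of the tests satisfy

$$\frac{\kappa-1}{t}\,u^\top Q_\tau u\ge B,\qquad\text{where } B=\frac{(\kappa-1)c^2}{4tr^3q^2}\le\kappa.\tag{6}$$

It remains to pass from single vectors to $k$ dimensional subspaces. Fix $V$, reveal $\tau_1,\dots,\tau_t$ in order, and put

$$G_0=I_k,\qquad G_i=G_{i-1}+\frac{\kappa-1}{t}V^\top Q_{\tau_i}V.$$

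Let $z_i$ be a unit eigenvector of $G_{i-1}$ for its least eigenvalue $\lambda_i$. Call step $i$ *successful* if (6) holds for $u=Vz_i$ and $\tau=\tau_i$. Given the earlier steps, this has probability at least $1/2$. So there are more than $k/\theta$ successes with probability at least $1-\theta$.

No step decreases the determinant. A successful step multiplies it by

$$\det\big(I+G_{i-1}^{-1/2}(G_i-G_{i-1})G_{i-1}^{-1/2}\big)\ge1+B/\lambda_i,$$

as one sees by evaluating the quadratic form of this matrix at $z_i$.

Suppose the least eigenvalue of $G_t$ is below $B\kappa^{-\theta}$. Then so is every $\lambda_i$, and each success multiplies the determinant by at least $\kappa^\theta$. Since $\det G_t\le\kappa^k$, there are at most $k/\theta$ successes.

Therefore $G_t\succeq B\kappa^{-\theta}I$ with probability at least $1-\theta$. Also $G_t\succeq I$ always. Since $G_t=V^\top\Lambda^{(j)}V$, formula (5) gives

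$$g(\mathsf U)\ge(1-\theta)\max\{0,\ \log B-\theta\log\kappa\}\ge\log B-2\theta\log\kappa.$$

Finally, $\log B\ge\log\kappa-2\log q-O(1)$. The constant is at most $\theta\log\kappa$ once $\kappa\ge\kappa_0$. ∎

*Proof of Corollary 6.* For a constant $\eta\le1/4$, apply Theorem 5 with

$$a=\lceil2/\eta\rceil,\qquad q=N,\qquad\kappa=N^a,\qquad w=\lceil2a/\gamma\rceil.$$

The left side of (2) is at most $N^{-w}\le1/\kappa$. For large $N$, we have $m\ge(N/w)^w\ge N^{w/2}$, so $\kappa\le m^\gamma$. Also $m$ is polynomial in $N$. Satisfiable formulas give $\min g\le\eta\log\kappa$, and unsatisfiable ones give $\min g\ge(1-2\eta)\log\kappa$.

For part 1, take $\eta=(1-\alpha)/4$. On a satisfiable formula, a subspace with error $\alpha\log\kappa$ has cost at most $(1-3\eta)\log\kappa$. Evaluating its cost decides the formula.

For part 2, take $\eta=\rho/4$ and use the precision matrix $6\Lambda/\kappa\preceq6I$. Enlarging a subspace multiplies the determinant in (1) by that of a Schur complement, whose eigenvalues are at most $6<2\pi$. So $\tilde J$ is increasing and nonnegative. With $g$ denoting the cost before rescaling,

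$$\tfrac2D\tilde J=\log\kappa+\log(\pi/3)-g.$$

The maximum of this quantity is at least $(1-\eta)\log\kappa$ in the satisfiable case. It is at most $2\eta\log\kappa+\log(\pi/3)$ otherwise. Since $\rho(1-\eta)>2\eta$, a $\rho$-approximation distinguishes the two cases for large $N$. ∎

*Proof of Corollary 7.* The upper bound is Corollary 4.

For the lower bound, choose $\eta>0$ so small that $b=1-\alpha-4\eta$ satisfies $1+bC>\max(\beta,1)$. Put $a=1/(1+bC)<1$. Apply Theorem 5 with

$$w=\lceil N^a\rceil,\qquad\kappa=\lfloor w^C\rfloor,\qquad q=\big\lceil e\sqrt{N/w}\,\big\rceil.$$

For large $N$, the left side of (2) is at most $e^{-w}\le1/\kappa$. Moreover

$$w\le\log m\le\log k+w\log(N+1),$$

so $\kappa\le(\log m)^C$ and $\log m=N^{a+o(1)}$. Since $1-a=abC$, we have $2\log q=(b+o(1))\log\kappa$.

On a satisfiable formula, a subspace with error $\alpha\log\kappa$ has cost at most $(\alpha+\eta)\log\kappa$. On an unsatisfiable formula, every subspace has cost at least $(\alpha+3\eta-o(1))\log\kappa$.

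An algorithm running in time $\exp(O((\log m)^\beta))\cdot\mathrm{poly}$ would therefore decide 3SAT in randomized time $\exp\big(s^{a\max(\beta,1)+o(1)}\big)$, including the time for the reduction. As $a\max(\beta,1)<1$, this contradicts Assumption 2. ∎

## Log-concave base densities

*Proof of Theorem 8.* For a compact symmetric convex set $\mathsf K\subset\mathbb R^{m\times n}$, define

$$f_{\mathsf K}(X)=\tfrac\kappa2\|X\|_F^2-\tfrac{\kappa-1}2\operatorname{dist}(X,\mathsf K)^2=\tfrac12\|X\|_F^2+(\kappa-1)\max_{Y\in\mathsf K}\Big(\langle X,Y\rangle-\tfrac12\|Y\|_F^2\Big).$$

The two expressions show that the density proportional to $e^{-f_{\mathsf K}}$ is $\kappa$-conditioned. The value and gradient at $X$ are determined by $X$ and its Euclidean projection $\Pi_{\mathsf K}X$.

Put $\theta=(1-\alpha)\log\kappa/(8(\kappa-1))$. Let $\mathsf H$ be a uniformly random $k$ dimensional subspace of $\mathbb R^m$, with orthogonal projector $P_{\mathsf H}$. Define

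$$\mathsf K_0=\{X:\|X\|_F\le2\sqrt D\},\qquad\mathsf K_1=\{X\in\mathsf K_0:\|P_{\mathsf H}X\|_F\le2\theta\sqrt D\}.$$

The input is $f_{\mathsf K_1}$. If $\Pi_{\mathsf K_0}X\in\mathsf K_1$, the two projections of $X$ coincide. In that case $f_{\mathsf K_0}$ and $f_{\mathsf K_1}$ have the same value and gradient at $X$.

*The hidden subspace has low cost.* On $\mathsf S_{\mathsf H}$,

$$f_{\mathsf K_1}(X)\le\tfrac12\|X\|_F^2+2(\kappa-1)\theta\sqrt D\,\|X\|_F.$$

A standard Gaussian on $\mathsf S_{\mathsf H}$ has expected norm at most $\sqrt D$. Jensen's inequality gives

$$g(\mathsf H)\le4(\kappa-1)\theta=\tfrac12(1-\alpha)\log\kappa.$$

*Nearly orthogonal subspaces have high cost.* Suppose $\mathsf U$ has an orthonormal basis $V$ with $\|P_{\mathsf H}V\|_F\le\theta$. Then $\Pi_{\mathsf K_0}X\in\mathsf K_1$ for all $X\in\mathsf S_{\mathsf U}$, so the two functions agree on $\mathsf S_{\mathsf U}$.

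Inside $\mathsf K_0$ we have $f_{\mathsf K_0}(X)=\frac\kappa2\|X\|_F^2$. Outside it we have $f_{\mathsf K_0}(X)\ge\frac12\|X\|_F^2+2(\kappa-1)D$. Each region thus contributes at most $(2\pi/\kappa)^{D/2}$ to the integral of $e^{-f_{\mathsf K_0}}$ over $\mathsf S_{\mathsf U}$. Hence $g(\mathsf U)\ge\log\kappa-\frac2D\log2$, and for large $m$ the error of $\mathsf U$ exceeds $\alpha\log\kappa$.

*Queries do not reveal $\mathsf H$.* Fix a matrix $M$ with $m$ rows. On the unit sphere, the function $u\mapsto\|M^\top u\|$ is $\|M\|_F$-Lipschitz and has mean at most $\|M\|_F/\sqrt m$. Apply Lévy's theorem to each vector of a random orthonormal basis of $\mathsf H$. For some constant $c_1>0$ and all large $m$,

$$\Pr\Big[\|P_{\mathsf H}M\|_F>\tfrac{\theta}{\sqrt k}\|M\|_F\Big]\le2ke^{-c_1m}.\tag{7}$$

Consider an algorithm making at most $e^{c_1m/2}$ queries. Fix its random choices and run it on $f_{\mathsf K_0}$. Its queries $X_i$ and an orthonormal basis $V$ of its output are independent of $\mathsf H$.

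Apply (7) to $V$ and to each $\Pi_{\mathsf K_0}X_i$. By a union bound, with probability $1-o(1)$ the run on $f_{\mathsf K_1}$ is identical and $\|P_{\mathsf H}V\|_F\le\theta$. The output then has error greater than $\alpha\log\kappa$. Averaging over the random choices, there is a subspace $\mathsf H$ for which the algorithm fails with probability $1-o(1)$. ∎
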